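# Eradicating Competing SIR Viruses on Unknown Reciprocal Networks: The Price of Aggregated Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of eradicating $m$ competing SIR (susceptible-infected-recovered) viruses at a prescribed exponential rate when the network is unknown and each reported symptom count is a sum over $\mu$ viruses. We assume reciprocal contacts, bounded rates, fine sampling, small initial infection levels, and a vaccine that acts without delay against all the viruses. Suppose that a planner who knew the model would need to vaccinate at most a fraction $v$ of the population, where $\mu v\le 1/4$. First, we give a local feedback law, using neither the network nor communication, under which the fraction ever vaccinated or infected is $O(\mu v\ln\frac1{\mu v})$ for any number of nodes and viruses. Second, we show that, under worst-case reporting errors of any positive relative size, every policy that achieves the prescribed decay incurs $\Omega(\mu v\min\{m,\ln\frac1{\mu v}\})$ on some large network. The bounds match when $m\ge\ln\frac1{\mu v}$. In particular, for $m\ge4$ and $e^{-m}\le v\le m^{-2}$, observing only the total symptom count at each node, rather than each virus, multiplies the optimal worst-case cost by $\Theta(m)$.

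*Keywords:* Epidemic dynamics on networks, output feedback, competitive analysis

## 1. Introduction

Health authorities must often act before they know which pathogens they face. Influenza and the variants of SARS-CoV-2 produce similar symptoms, tests are scarce early in an outbreak, and the contact network is largely unknown. In this paper, we determine how much this lack of information can cost.

Zhang et al. (2022) introduced a networked model of competing SIR viruses whose output is the total symptomatic proportion at each node. They gave a spectral condition for exponential eradication, and showed that distinct healing rates make the model locally observable when no susceptible individuals remain. Zhang et al. (2023) added a convergence result for an observer with known parameters, and a distributed eradication law. These results concern whether the viruses can be separated and stopped. They leave open whether separating the viruses is needed in order to stop them cheaply.

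For a known network, allocating resources under a spectral constraint is well studied (Preciado et al., 2014; Saha et al., 2015). For an unknown network, adaptive gains eliminate a single susceptible-infected-susceptible (SIS) virus (Xu et al., 2013; Walsh et al., 2023). One may also learn the graph or its hubs from the infection process (Elahi et al., 2025; Sridhar and Ghosh, 2026). Gracy et al. (2026) study decentralized feedback for two SIS viruses. To the best of our knowledge, no earlier work compares feedback from aggregated outputs with the optimal allocation, or bounds the performance of all such policies from below.

We do both, for reciprocal networks with bounded rates, fine sampling, and small initial infection levels. Theorem 1 shows that a local law comes within a factor of order $\mu$ times a logarithm of the fully informed optimum, up to small additive terms. Here $\mu$ is the number of viruses that share a symptom count. Theorem 2 shows that arbitrarily small reporting errors make the factor $\mu$ unavoidable on large networks, even for centralized policies. It shows the same for the logarithm once there are at least logarithmically many viruses. Corollary 1 combines the two and identifies a regime in which the leading constant is one.

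Several of our tools have known origins. Driving a gain by an accumulated squared output is classical (Willems and Byrnes, 1984), as is exponential weighting (Ilchmann and Owens, 1990). The closest epidemic controller is that of Walsh et al. (2023). Multiplicative updates and nested adversaries come from online covering (Alon et al., 2009; Buchbinder and Naor, 2009; Elad et al., 2016). In online covering, the algorithm is shown each constraint. Here the constraints are seen only through the summed output of a dynamical system, and a node keeps transmitting for some time after it is fully vaccinated.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\rho(\cdot)$ for the spectral radius, and $|\cdot|$ for the Euclidean norm. Node $i$ holds a share $\pi_i>0$ of the population, with $\sum_i\pi_i=1$. For $w\in\mathbb R^n$, let $\langle w\rangle=\sum_i\pi_iw_i$. Products, quotients, and powers of vectors are entrywise. Self-adjointness and the order $\preceq$ refer to the inner product $\langle ww'\rangle$.

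## 2. Background

In this section, we describe the controlled model, state the questions, and collect two auxiliary facts.

### 2.1 System Model

Let $x_i^k[t]$ be the proportion of node $i\in[n]$ infected with virus $k\in[m]$, and let $x_i=(x_i^1,\dots,x_i^m)$. Virus $k$ has infection rates $B^k=(\beta_{ij}^k)\ge0$ and healing rates $\Gamma^k=\operatorname{diag}(\gamma_i^k)$. The input is the vaccination coverage $u_i[t]\in[0,1]$, which is nondecreasing in $t$. With sampling parameter $h>0$, the dynamics are

$$
\begin{aligned}
x_i^k[t+1]&=x_i^k[t]+h\big(s_i[t](B^kx^k[t])_i-\gamma_i^kx_i^k[t]\big),\\
\sigma_i[t+1]&=\sigma_i[t]\Big(1-h\sum_k(B^kx^k[t])_i\Big),\\
s_i[t]&=(1-u_i[t])\,\sigma_i[t],
\end{aligned}\tag{1}
$$

where $\sigma_i[0]=1-\sum_kx_i^k[0]\ge0$. Here $s_i$ is the susceptible proportion, and $\sigma_i$ is the probability that an unvaccinated individual has escaped infection. For $u\equiv0$, this is the model of Zhang et al. (2022) with no initial immunity.

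The viruses are divided into $g=m/\mu$ groups $G_1,\dots,G_g$ of size $\mu$. Node $i$ has an output $y_i\in\mathbb R^g$ and issues a report $\tilde y_i\in\mathbb R^g$, where

$$
y_i^a[t]=\sum_{k\in G_a}c_i^kx_i^k[t],\qquad |\tilde y_i[t]-y_i[t]|\le\eta\,|y_i[t]|.\tag{2}
$$

Reports that satisfy (2) are called *admissible*. The case $\mu=m$ is the aggregated output of Zhang et al. (2022), and $\mu=1$ corresponds to testing for every virus.

Throughout, $K\ge3$ is a known constant and $\eta\in[0,1/2]$. The letter $C$ denotes constants that depend only on $K$.

**Assumption 1.** For all $i$ and $k$, we have $1\le\gamma_i^k\le K$, $1/K\le c_i^k\le1$, and $\rho(B^k)\le K$.

**Assumption 2.** We have $hK\le1/8$, and $h\sum_{k,j}\beta_{ij}^k\le1/4$ for all $i$.

**Assumption 3.** For all $i,j,k$, we have $\pi_i\beta_{ij}^k=\pi_j\beta_{ji}^k$.

**Remark 1.** The bound $\gamma_i^k\ge1$ fixes the time unit. Assumption 3 says that contacts are reciprocal, so each $B^k$ is self-adjoint with norm at most $K$. Different viruses may use different networks. By Assumption 2 and induction, the states are nonnegative, and both $s_i$ and $s_i+\sum_kx_i^k$ are nonincreasing. Hence (1) is well defined.

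### 2.2 Problem Formulation

An *instance* consists of the parameters and the initial state. A *policy* chooses $u[t]$ from the reports of all nodes up to time $t$. It may depend on $n$, $\pi$, and the constants of the problem, but not on the unknown rates or initial state.

Fix $\alpha\in(0,1/2]$ and $\epsilon>0$, and let $\omega=1-h\alpha$. We require

$$
|x_i[t]|\le\epsilon\,\omega^t\quad\text{for all }i\in[n],\ t\ge0.\tag{3}
$$

The *burden* $\mathcal B=1-\langle s[\infty]\rangle$ is the fraction of the population that is ever vaccinated or infected. We compare it with

$$
v^*=\min\big\{\langle u\rangle:\ u\in[0,1]^n,\ \rho(M^k(u))\le\omega\ \text{for all }k\big\},\tag{4}
$$

where $M^k(u)=I-h\Gamma^k+h\operatorname{diag}(1-u)B^k$. The feasible set is compact and contains $u\equiv1$, so a minimizer $u^*$ exists. The next lemma shows that $v^*$ is the fully informed optimum.

**Lemma 1.** Let Assumptions 1–3 hold. If all $x_i^k[0]>0$, then (3) implies $\mathcal B\ge v^*$. Conversely, the constant input $u^*$ satisfies (3) for small enough $x[0]$, and its burden tends to $v^*$ as $x[0]\to0$.

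*Proof:* Since $s$ is nonincreasing, $x^k[t]\ge M^k(1-s[\infty])^tx^k[0]$. If $x^k[0]$ is positive, (3) therefore gives $\rho(M^k(1-s[\infty]))\le\omega$. Thus $1-s[\infty]$ is feasible in (4).

Under $u^*$, we have $x^k[t]\le M^k(u^*)^tx^k[0]$. The matrix $M^k(u^*)$ is block triangular. Its block on $\{i:u_i^*=1\}$ is diagonal, with entries at most $1-h<\omega$. The other diagonal block is similar to a symmetric matrix of spectral radius at most $\omega$. Hence $\omega^{-t}M^k(u^*)^t$ is bounded, which proves the converse. ∎

We address the following questions.

(i) Can a policy that does not know the network guarantee (3) with a burden comparable to $v^*$?

(ii) What is the smallest worst-case burden that any policy can guarantee?

(iii) How much of that burden is due to the aggregation in (2)?

### 2.3 Preliminaries

Let $d_i^k=\gamma_i^k-\alpha\in[1/2,K]$, $\theta=1-u^*$, and $\tau=h/\omega$. Note that $h\le\tau\le2h$ and $\tau K\le1/4$.

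**Lemma 2.** Under Assumptions 1–3, the matrix $N^k=\operatorname{diag}(\sqrt\theta)\,B^k\operatorname{diag}(\sqrt\theta)$ satisfies $\langle(N^kw)^2/d^k\rangle\le\langle d^kw^2\rangle$ for all $w\in\mathbb R^n$.

*Proof:* The matrices $M^k(u^*)$ and $I-h\Gamma^k+hN^k$ have the same characteristic polynomial. This follows by diagonal similarity when $\theta>0$, and by continuity in general. The second matrix is self-adjoint, so (4) gives $N^k\preceq D:=\operatorname{diag}(d^k)$. Thus $D^{-1/2}N^kD^{-1/2}$ is self-adjoint, entrywise nonnegative, and has no eigenvalue above one. By the Perron–Frobenius theorem, its norm is at most one. ∎

**Lemma 3.** For scalar sequences, let $\|w\|_\tau^2=\tau\sum_{t\ge0}w[t]^2$. If $e[t+1]=(1-\tau K)e[t]+\tau w[t]$, then
$$\|e\|_\tau\le K^{-1/2}|e[0]|+K^{-1}\|w\|_\tau.$$

*Proof:* We have $\tau\sum_t(1-\tau K)^{2t}\le\tau\sum_t(1-\tau K)^t=1/K$. This bounds the free response directly, and the forced response by Young's convolution inequality. ∎

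## 3. Eradication Analysis

This section answers question (i). Fix $\delta\in(0,1/2]$, and let $L=\ln(3/\delta)$ and $\epsilon_0=\epsilon/(24K^{3/2})$. Node $i$ computes

$$
Q_i[t]=\frac{|\tilde y_i[t]|^2}{\epsilon_0^2\,\omega^{2t}},\qquad H_i[t]=\tau\sum_{t'=0}^tQ_i[t'].
$$

Let $t_i\le\infty$ be the first time at which $H_i[t]\ge L$ or $Q_i[t]\ge36K$. The feedback law is

$$
u_i[t]=\begin{cases}\phi(H_i[t]),&t<t_i,\\ 1,&t\ge t_i,\end{cases}
\qquad \phi(H)=\frac{\delta e^H}{1+\delta e^H}.\tag{5}
$$

Thus each node raises the log-odds of its coverage by its weighted squared symptom count. It completes vaccination when the coverage reaches $3/4$ or the count reaches an alarm level.

We measure heterogeneity across nodes by

$$
\kappa=\max_{k,i,j}\frac{d_i^k/(c_i^k)^2}{d_j^k/(c_j^k)^2}\le2K^3 .
$$

We have $\kappa=1$ whenever $\gamma_i^k$ and $c_i^k$ depend only on the virus.

**Theorem 1.** Let Assumptions 1–3 hold, let $\epsilon\le h\alpha\delta$, and let $\sum_kx_i^k[0]\le\epsilon$ for all $i$. For all admissible reports, the law (5) guarantees (3) and

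$$
\mathcal B\le2\delta+\mu v^*L\left[\kappa\Big(\frac{1+\eta}{1-\eta}\Big)^2+C\big(h+L^{-1/2}\big)\right]+C\mu E,\tag{6}
$$

where $E=\epsilon^{-2}\sum_i\pi_i|x_i[0]|^2$.

*Proof:* We bound the coverage of each node by the energy that its vaccination dissipates. We then bound the total dissipation by the energy supplied at the nodes that $u^*$ would vaccinate.

*Step 1: Exponential decay.* We prove (3) by induction on $t$. It holds at $t=0$. If $t\ge t_i$, then $|x_i[t+1]|\le(1-h)|x_i[t]|\le\epsilon\omega^{t+1}$. If $t<t_i$, then $Q_i[t]<36K$, so $|x_i[t]|\le2K|\tilde y_i[t]|\le\epsilon\omega^t/2$. Assumption 2 and $\omega\ge1/2$ then give

$$
|x_i[t+1]|\le\omega|x_i[t]|+\epsilon\omega^t/4\le\epsilon\omega^{t+1}.
$$

This proves (3). It follows that

$$
1-\sigma_i[t]\le\epsilon+\frac{\epsilon}{4h\alpha}\le\delta.\tag{7}
$$

In particular, $s_i[t]\ge1/8$ for $t<t_i$, while $s_i[t]=0$ for $t\ge t_i$.

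*Step 2: Estimates at one node.* Let $\lambda_k^2=\max_i(c_i^k)^2/d_i^k\le2$, and define

$$
z^k[t]=\frac{\lambda_kx^k[t]}{\epsilon_0\omega^t},\qquad f^k=B^kz^k,\qquad P_i=\sum_kd_i^k(z_i^k)^2 .
$$

Write $\dot w[t]=(w[t+1]-w[t])/\tau$ for any sequence $w$. Omitting indices, (1) becomes

$$
\dot z=sf-dz.\tag{8}
$$

We have $(c_i^k)^2\le\lambda_k^2d_i^k\le\kappa(c_i^k)^2$ and

$$
\sum_k(c_i^kx_i^k)^2\le|y_i|^2\le\mu\sum_k(c_i^kx_i^k)^2 .
$$

Therefore

$$
\kappa^{-1}(1-\eta)^2P_i\le Q_i\le(1+\eta)^2\mu P_i.\tag{9}
$$

With $\Lambda=\kappa L/(1-\eta)^2$, we claim that

$$
P_i[t]\le C,\qquad\tau\sum_tP_i[t]\le\Lambda+C,\qquad\tau\sum_t(1-s_i[t])P_i[t]\le C.\tag{10}
$$

The first bound follows from (3). For $t\ge t_i$, we have $P_i[t+1]\le(1-\tau/2)P_i[t]$, so these times contribute at most $C$ to each sum. For $t<t_i$, we have $H_i[t]<L$, so (9) gives the second bound.

For the third bound, use $1-s_i\le u_i+\delta$ and $\delta\Lambda\le C$. Before $t_i$, the increments of $H_i$ are at most $36K\tau\le9$. Hence

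$$
\tau\sum_{t<t_i}u_i[t]Q_i[t]\le e^9\int_0^L\delta e^H\,dH\le3e^9,
$$

and (9) completes the proof of (10).

*Step 3: Coverage is bounded by dissipation.* Let $\chi(u)=u-u^2/2$, which is increasing on $[0,1]$. We claim that

$$
u_i[\infty]\le\delta+\tau\sum_t\chi(u_i[t])Q_i[t].\tag{11}
$$

The function $\Phi=\frac12(\phi-\ln(1-\phi))$ satisfies $\Phi'=\chi\circ\phi$, $\Phi\ge\phi$, $\Phi(0)\le\delta$, and $\Phi(L)=\frac12(\frac34+\ln4)>1$. Since $u_i[t]\ge\phi(H_i[t])$ for all $t$, the last term of (11) is at least $\Phi(H_i[\infty])-\Phi(0)$. This proves (11) if $t_i=\infty$ or $H_i[\infty]\ge L$.

In the remaining case, $Q_i[t_i]\ge36K$. Since $y_i[t+1]\ge(1-hK)y_i[t]$ and $\eta\le1/2$, we have $Q_i[t]\ge4K(1-hK)^{2(t-t_i)}$ for $t\ge t_i$. The last term of (11) is then at least $\frac\tau2\cdot\frac{4K}{2hK}\ge1$, and (11) holds again.

For an array $w=(w_i^k[t])$, write

$$
[\![w]\!]=\tau\sum_{t,k}\langle w^k[t]\rangle,\qquad\|w\|^2=[\![w^2]\!].
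$$

By (10), $\|z\|<\infty$, so all sums below converge. Since $2\chi(u_i)\le1-s_i^2$, equations (7), (9), and (11) give

$$
\mathcal B\le2\delta+\tfrac12(1+\eta)^2\mu\,[\![(1-s^2)dz^2]\!].\tag{12}
$$

*Step 4: Energy balance.* Let $\zeta=\sqrt\theta\,z$. Splitting $z=\theta z+u^*z$ in (8) gives

$$
\dot\zeta=w+b,\qquad w=sN\zeta-d\zeta,\qquad b=s\sqrt\theta\,B(u^*z).
$$

Let $\mathcal D=-2[\![\zeta w]\!]$. By Lemma 2,

$$
\mathcal D\ge[\![d\zeta^2+(N\zeta)^2/d-2s\zeta N\zeta]\!].
$$

The expression in brackets equals each of

$$
(1-s^2)d\zeta^2+\frac{(N\zeta-sd\zeta)^2}{d}\qquad\text{and}\qquad\frac{(1-s^2)(N\zeta)^2+w^2}{d}.
$$

The first form and the third bound in (10) give

$$
[\![(1-s^2)dz^2]\!]\le\mathcal D+[\![u^*(1-s^2)dz^2]\!]\le\mathcal D+Cv^*.\tag{13}
$$

The second form gives $\|w\|^2\le K\mathcal D$. Moreover, $\|b\|^2\le K^2\|u^*z\|^2\le Cv^*L$ by (10). Hence

$$
\|\dot\zeta\|^2\le2K\mathcal D+Cv^*L.\tag{14}
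$$

By nonnegativity and reciprocity, $[\![\zeta b]\!]\le[\![zB(u^*z)]\!]=[\![u^*zf]\!]$. Summing the identity $\zeta[t+1]^2-\zeta[t]^2=2\tau\zeta\dot\zeta+\tau^2\dot\zeta^2$ therefore yields

$$
\mathcal D\le CE+2[\![u^*zf]\!]+\tau\|\dot\zeta\|^2.\tag{15}
$$

The same identity for $z$ shows that $\sum_tz_i^k\dot z_i^k\le0$. Thus, by (8) and (10),

$$
[\![u^*szf]\!]\le[\![u^*dz^2]\!]\le v^*(\Lambda+C).\tag{16}
$$

*Step 5: Transmission from vaccinated nodes.* It remains to bound $[\![u^*(1-s)zf]\!]$. After $t_i$, the force of infection $f_i$ has no effect on the output of node $i$, so we must estimate it in another way. Define

$$
\bar z[0]=0,\qquad\bar z[t+1]=(1-\tau K)\bar z[t]+\tau Kz[t],
$$

and let $e=z-\bar z$ and $\bar f=B\bar z$. Then

$$
f=\bar f+Be,\qquad\bar f[t+1]-\bar f[t]=\tau K\,Be[t].
$$

For $t<t_i$, (8) gives $z_i^k[t+1]\ge(1-\tau K)z_i^k[t]+\tau f_i^k[t]/8$. By induction,

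$$
\bar f_i^k[t]\le8Kz_i^k[t]\qquad\text{for }t\le t_i.\tag{17}
$$

For $t\ge t_i$, we have $\tau d_i^kz_i^k[t]=z_i^k[t]-z_i^k[t+1]$. If $t_i<\infty$, summation by parts and (17) give, for each $k$ at node $i$,

$$
\begin{aligned}
\tau d\sum_{t\ge t_i}z\bar f&=z[t_i]\bar f[t_i]+\sum_{t\ge t_i}z[t+1]\big(\bar f[t+1]-\bar f[t]\big)\\
&\le8Kz[t_i]^2+K\tau\sum_{t\ge t_i}z\,|Be| .
\end{aligned}
$$

We use (17) before $t_i$ and this inequality from $t_i$ onward, where $1-s_i=1$. By (10) and the Cauchy–Schwarz inequality, with $|Be|$ taken entrywise,

$$
[\![u^*(1-s)zf]\!]\le Cv^*+C[\![u^*(1-s)z\,|Be|]\!]\le Cv^*+C\sqrt{v^*}\,\|e\|.\tag{18}
$$

Now $\|e\|^2=\|\sqrt{u^*}e\|^2+\|\sqrt\theta e\|^2$. Lemma 3 applied to $\bar z$ bounds the first term by $4\|\sqrt{u^*}z\|^2\le Cv^*L$. For the second term, note that

$$
\sqrt\theta\,e[t+1]=(1-\tau K)\sqrt\theta\,e[t]+\tau\dot\zeta[t],\qquad e[0]=z[0].
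$$

Lemma 3 and (14) then give

$$
\|e\|^2\le C(\mathcal D+v^*L+E).\tag{19}
$$

*Step 6: Conclusion.* Combining (14)–(16), (18), and (19), we obtain

$$
\mathcal D\le2\Lambda v^*+2\tau K\mathcal D+C\Big(E+v^*+hv^*L+\sqrt{v^*(\mathcal D+v^*L+E)}\Big).
$$

Since $2\tau K\le1/2$ and $L>1$, the arithmetic–geometric mean inequality gives $\mathcal D\le C(v^*L+E)$. Substituting this on the right gives

$$
\mathcal D\le2\Lambda v^*+C\big(v^*\sqrt L+hv^*L+E\big).
$$

Together with (12) and (13), this proves (6). ∎

**Remark 2.** The law (5) does not need to know $v^*$, since (6) holds for every $\delta$ allowed in Theorem 1. The group size enters only through (9). Hence $\mu$ may be replaced in (6) by the largest number of viruses from one group that are present at one node.

## 4. Limits of the Observation Model

In this section, we show that no policy can avoid the factor $\mu$, whatever observer or identification scheme it uses.

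The mechanism is as follows. Give each of $\mu$ viruses its own small reservoir, where its level is $1$. Let it also spread at level $1/\mu$ over a large common population. All nodes then report the same total, although vaccination is about $\mu$ times more effective in the reservoirs. Repeating this in nested waves produces the logarithm.

**Theorem 2.** Let $\eta>0$, $\epsilon>0$, $\xi\in(0,1]$, $0<\mu v\le1/4$, and $h\le\min\{1/(8K),1/(12m^2)\}$. For all sufficiently large $n$, the following holds for every policy on $n$ nodes of equal size. There is an instance satisfying Assumptions 1–3, with
$$\gamma_i^k=c_i^k=1,\qquad v^*\le v,\qquad\sum_kx_i^k[0]\le\xi,$$
and there are admissible reports, for which either (3) fails or

$$
\mathcal B\ge\mu v\,\max\left\{\frac1{10}\min\Big(\Big\lceil\frac m2\Big\rceil,\Big\lfloor\log_4\frac1{\mu v}\Big\rfloor\Big),\ \ g\big(1-(2\mu v)^{1/g}\big)\right\}.\tag{20}
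$$

*Proof:* Index the viruses by pairs $(a,q)\in[g]\times\mathbb Z_\mu$. A *design* with $J$ waves consists of:

- positive probabilities $p_1,\dots,p_{J+1}$ that sum to one, with $p_{J+1}=v$;
- a group $a(j)\in[g]$ for each wave $j\in[J]$;
- nonempty sets $I_{\ell j}\subseteq\mathbb Z_\mu$, for $j\in[J]$ and $j\le\ell\le J+1$.

We impose three conditions. Each $I_{J+1,j}$ is a singleton. The sets $I_{\ell j}$ and $I_{\ell j'}$ are disjoint whenever $j\ne j'$ and $a(j)=a(j')$. Finally,

$$
A_j:=\sum_{\ell=j}^J\frac{p_\ell}{|I_{\ell j}|}\ge v\qquad\text{for all }j\in[J].
$$

The first two conditions imply $J\le m$. The *value* of the design is

$$
U=\sum_{j=1}^J\frac{p_j\,v}{A_j+v}.
$$

Steps 1–4 show that any burden below $U$ can be forced. Step 5 supplies the designs.

Fix $\iota\in(0,1/2)$ and let $d=1-\alpha$. We will choose seeds $\xi/(2J)=\xi_1\ge\dots\ge\xi_J>0$ and times $T_1<\dots<T_J$, in the order $\xi_1,T_1,\xi_2,T_2,\dots$. These choices depend on neither $n$ nor the policy. Set $T_0=-1$ and $\xi_{J+1}=0$. Limits are in probability as $n\to\infty$, uniformly over policies.

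*Step 1: A random instance.* Independently for each node, draw a depth $\ell_i$ with law $p$ and an independent uniform offset $o_i\in\mathbb Z_\mu$. Let

$$
\psi_i^{jq}=\begin{cases}1/|I_{\ell_ij}|,&\ell_i\ge j\text{ and }q\in o_i+I_{\ell_ij},\\0,&\text{otherwise.}\end{cases}
$$

Then

$$
\sum_q\psi_i^{jq}=\mathbf 1\{\ell_i\ge j\},\qquad Z_j:=\mathbb E(\psi_i^{jq})^2=\frac{A_j+v}{\mu}.\tag{21}
$$

The weights $W_i^{jq}=(\psi_i^{jq})^2/Z_j$ are bounded and have mean one. Let $R_j=(1-\iota)d(A_j+v)/A_j\le2$, and define

$$
\beta_{ii'}^{(a,q)}=\sum_{j:\,a(j)=a}\frac{R_j\psi_i^{jq}\psi_{i'}^{jq}}{nZ_j},\qquad x^{(a,q)}[0]=\sum_{j:\,a(j)=a}\xi_j\psi^{jq}.
$$

For a fixed virus, the vectors $\psi^{jq}$ in these sums have disjoint supports. Thus $B^{(a,q)}$ is symmetric, and its nonzero eigenvalues are among the numbers $R_j\langle W^{jq}\rangle$. With probability tending to one, all of these are below $3$. Since $\psi\le\mu\psi^2$, we then have $\sum_{k,i'}\beta^k_{ii'}<3\mu J\le3m^2$. Hence Assumptions 1–3 hold.

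Consider the allocation $u_i=(1-\iota/2)\mathbf 1\{\ell_i=J+1\}$. Its cost tends to $(1-\iota/2)v$, and

$$
R_j\langle(1-u)W^{jq}\rangle\to(1-\iota)\,d\,\frac{A_j+\iota v/2}{A_j}<d .
$$

Since $1-h+hd=\omega$, this allocation is feasible in (4) with probability tending to one, and then $v^*\le v$.

*Step 2: What (3) requires.* Under any input, $x_i^{(a,q)}=\sum_{j:a(j)=a}\psi_i^{jq}X_i^{jq}$, where $X_i^{jq}[0]=\xi_j$ and

$$
\begin{aligned}
X_i^{jq}[t+1]&=(1-h)X_i^{jq}[t]+hs_i[t]F^{jq}[t],\qquad F^{jq}=R_j\langle W^{jq}X^{jq}\rangle,\\
\sigma_i[t+1]&=\sigma_i[t]\Big(1-h\sum_{j,q}\psi_i^{jq}F^{jq}[t]\Big).
\end{aligned}\tag{22}
$$

In particular,

$$
F^{jq}[t+1]=\big(1-h+hR_j\langle W^{jq}s[t]\rangle\big)F^{jq}[t].
$$

Choose $T_j>T_{j-1}$, with $T_j\ge1$, such that $(1+hd\iota)^{T_j}>\mu\epsilon/\xi_j$. If (3) holds at $T_j$, then $X_i^{jq}[T_j]\le\mu\epsilon\omega^{T_j}$ on the support of $\psi^{jq}$. Hence $F^{jq}[T_j]\le(\mu\epsilon/\xi_j)\,\omega^{T_j}F^{jq}[0]$.

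Suppose that $R_j\langle W^{jq}s[T_j]\rangle\ge(1+\iota)d$. Since $s$ is nonincreasing, every growth factor before $T_j$ is then at least $\omega(1+hd\iota)$, a contradiction. Thus (3) implies

$$
\langle W^{jq}s[T_j]\rangle\le\frac{1+\iota}{1-\iota}\cdot\frac{A_j}{A_j+v}\le\frac{A_j}{A_j+v}+4\iota.\tag{23}
$$

*Step 3: Reports that hide the deeper nodes.* Let $\mathcal F_j$ be generated by the truncated depths $\ell_i\wedge j=\min(\ell_i,j)$, $i\in[n]$. For $r\le j$, let $\hat W_i^r=\mathbb E[W_i^{rq}\mid\mathcal F_j]$, which does not depend on $q$. The *surrogate of order $j$* is the system

$$
\begin{aligned}
\hat X_i^r[t+1]&=(1-h)\hat X_i^r[t]+h\hat s_i[t]\hat F^r[t],\qquad\hat F^r=R_r\langle\hat W^r\hat X^r\rangle\quad(r\le j),\\
\hat\sigma_i[t+1]&=\hat\sigma_i[t]\Big(1-h\sum_{r\le\ell_i\wedge j}\hat F^r[t]\Big),\qquad\hat s=(1-u)\hat\sigma .
\end{aligned}
$$

It starts from $\hat X_i^r[0]=\xi_r$ and $\hat\sigma_i[0]=1-\sum_{r\le\ell_i\wedge j}\xi_r$. Its output is

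$$
\hat y_i^a=\sum_{r\le\ell_i\wedge j,\ a(r)=a}\hat X_i^r .
$$

At a time $t\in(T_{j-1},T_j]$, run the surrogate of order $j$ from time zero, using the inputs $u[0],\dots,u[t-1]$ already chosen, and report $\hat y[t]$. After $T_J$, report the true output. If the policy is undefined on some report sequence, extend it arbitrarily. By induction, the inputs and the surrogate of order $j$ are $\mathcal F_j$-measurable up to time $T_j$.

We now show that these reports are admissible. Let $C_j$ denote constants that may depend on $T_j$ and the design, but not on $n$, the policy, or the later seeds. Both systems are polynomial recursions in coordinates and averages, with bounded coefficients. Hence all their variables are bounded by $C_j$ up to time $T_j$. By linearity of the first line of (22), we also have $|X_i^{rq}|,|F^{rq}|\le C_j\xi_{j+1}$ for $r>j$ up to that time. Define

$$
\Delta_j=\max_{t\le T_j,\ r\le j,\ q}\big|\langle(W^{rq}-\hat W^r)\hat X^r[t]\rangle\big|.
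$$

Given $\mathcal F_j$, each of these averages consists of $n$ independent, centered, bounded terms. Chebyshev's inequality gives $\Delta_j\to0$.

Let $\mathcal E[t]$ be the largest of $|X_i^{rq}[t]-\hat X_i^r[t]|$ and $|\sigma_i[t]-\hat\sigma_i[t]|$, over all $i$, $q$, and $r\le j$. Then $\mathcal E[0]\le J\xi_{j+1}$ and $|F^{rq}[t]-\hat F^r[t]|\le C_j(\mathcal E[t]+\Delta_j)$. Subtracting the two recursions and using (21) gives

$$
\mathcal E[t+1]\le C_j(\mathcal E[t]+\Delta_j+\xi_{j+1}).
$$

Consequently, for all $i$ and all $t\le T_j$,

$$
|y_i[t]-\hat y_i[t]|+|s_i[t]-\hat s_i[t]|\le C_j(\Delta_j+\xi_{j+1}).\tag{24}
$$

For $j<J$, choose $\xi_{j+1}\le\xi_j$ so that $2C_j\xi_{j+1}\le\min\{\iota,\eta\xi_1(1-h)^{T_j}\}$. For every $j\le J$, the right side of (24) is then below this minimum with probability tending to one. The first wave reaches every node, so $|y_i[t]|\ge\xi_1(1-h)^t$. Hence all reports are admissible, and $|s_i[T_j]-\hat s_i[T_j]|\le\iota$.

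*Step 4: The burden.* Given $\mathcal F_j$, the variables $W_i^{jq}$ and $\mathbf 1\{\ell_i=j\}/p_j$ have the same mean, namely $\mathbf 1\{\ell_i\ge j\}/\mathbb P(\ell_i\ge j)$. Since $\hat s[T_j]$ is bounded and $\mathcal F_j$-measurable,

$$
\big\langle\big(W^{jq}-\mathbf 1\{\ell=j\}/p_j\big)\,\hat s[T_j]\big\rangle\to0 .
$$

Replacing $\hat s$ by $s$ changes this average by at most $2\iota+o(1)$. If (3) holds at $T_1,\dots,T_J$, then (23) gives

$$
\mathcal B\ge\sum_{j=1}^J\big\langle\mathbf 1\{\ell=j\}(1-s[T_j])\big\rangle\ge U-6\iota-o(1).
$$

For large $n$, some realization satisfies all the events used above. Since $\iota$ is arbitrary, any burden below $U$ can be forced.

*Step 5: Two designs.* For the first term of (20), let $J=\min(\lceil m/2\rceil,\lfloor\log_4\frac1{\mu v}\rfloor)$. Assign at most $\lceil\mu/2\rceil$ waves to each group, which is possible because $g\lceil\mu/2\rceil\ge\lceil m/2\rceil$. Let $p_j=4^{-j}$ for $2\le j\le J$, and let $p_1\ge1/4$ be the remaining mass. For $j\le\ell\le J$, take

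$$
|I_{\ell j}|=\lceil\mu\,2^{j-\ell-2}\rceil .
$$

For fixed $\ell$, the sizes belonging to one group sum to less than $\mu/2+\lceil\mu/2\rceil$, hence to at most $\mu$. The sets can therefore be chosen disjoint. Since $p_j\ge\mu v$ and $p_\ell\le4^{j-\ell}p_j$, we have

$$
v\le p_j/\mu\le A_j\le8p_j/\mu .
$$

Each term of $U$ is thus at least $\mu v/9$, and $U>J\mu v/10$.

For the second term, let $J=g$, $a(j)=j$, and $I_{\ell j}=\mathbb Z_\mu$ for $\ell\le J$. With $\nu=(2\mu v)^{-1/g}$, choose $p$ so that the tails $Y_j=\sum_{\ell=j}^Jp_\ell$ satisfy

$$
Y_j+\mu v=(1-v+\mu v)\,\nu^{1-j}.
$$

Then $Y_J+\mu v\ge2\mu v\nu$, so $A_j=Y_j/\mu\ge v$. The $j$-th term of $U$ is $\mu v\,p_j/(Y_j+\mu v)$. It equals $\mu v(1-1/\nu)$ for $j<J$, and is at least $\mu v(1-1/(2\nu))$ for $j=J$. Hence $U>\mu v\,g(1-1/\nu)$, which completes the proof. ∎

**Remark 3.** The proof uses a finite horizon, and its conclusions hold with a strict margin. They therefore persist, with the same reports up to $T_J$, if the healing rates are raised slightly to distinct values. Thus the observability condition of Zhang et al. (2022) does not by itself remove the lower bound.

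**Remark 4.** Assumption 3 cannot be dropped from Theorem 1. Let $m=1$, mark each node with probability $v/2$, and set $W_i=(2/v)\mathbf 1\{i\text{ is marked}\}$ and $\beta_{ii'}=2dW_{i'}/n$. Vaccinating the marked nodes shows that $v^*\le v$ with probability tending to one. Equations (22) hold with one wave, $\psi\equiv1$, and $R_1=2d$. Steps 2–4, with $W$ compared with the constant $1$, then force a burden arbitrarily close to $1/2$, however small $v$ is.

## 5. The Price of Aggregation

We now answer questions (ii) and (iii). For $v\in(0,1]$, take any parameters with

$$
0<\eta\le\tfrac12,\qquad h\le\min\Big\{\frac1{8K},\frac1{12m^2}\Big\},\qquad0<\epsilon\le h\alpha v,\qquad0<\xi\le\epsilon\sqrt v.\tag{25}
$$

Consider all instances, of any size, that satisfy Assumptions 1–3, $v^*\le v$, and $\sum_kx_i^k[0]\le\xi$ for all $i$. Let $V(m,\mu,v)$ be the infimum of the worst-case burden over policies that guarantee (3) on this class. Both the guarantee and the worst case include all admissible reports.

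**Corollary 1.** Under (25), the following hold, with constants depending only on $K$.

1. If $\mu v\le1/4$, then
$$
C^{-1}\mu v\min\Big\{m,\ln\frac1{\mu v}\Big\}\le V(m,\mu,v)\le C\mu v\ln\frac1{\mu v}.
$$
If $\mu v\ge1/4$, then $V(m,\mu,v)\ge1/40$. Hence $V\to0$ if and only if $\mu v\to0$.

2. If $m\ge4$ and $e^{-m}\le v\le m^{-2}$, then
$$
C^{-1}m\le\frac{V(m,m,v)}{V(m,1,v)}\le Cm .
$$

3. Restrict the class to $\kappa=1$. If $\mu v\to0$, $\eta\to0$, and $g/\ln\frac1{\mu v}\to\infty$, then
$$
V(m,\mu,v)=(1+o(1))\,\mu v\ln\frac1{\mu v},
$$
and the local law (5) attains this value asymptotically.

*Proof:* For $\mu v\le1/4$, apply Theorem 1 with $\delta=\mu v$, noting that $E\le v$, and use the first term of (20). For $\mu v\ge1/4$, apply Theorem 2 with $1/(4\mu)$ in place of $v$. This proves 1).

In 2), we have $mv\le1/4$ and $\frac12\ln\frac1v\le\ln\frac1{mv}\le\ln\frac1v\le m$. The claim therefore follows from 1).

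In 3), $m\to\infty$, so $h\to0$ and (6) gives the upper bound. The instances of Theorem 2 have $\kappa=1$, and $g(1-(2\mu v)^{1/g})=(1+o(1))\ln\frac1{\mu v}$. This gives the lower bound. ∎

As an example, let $m\ge4$ and $v=1/m$. With a test for each virus, the law (5) stops every outbreak in the class with a burden of $O((\ln m)/m)$. With the total symptom count alone, every policy that guarantees (3) has, on some network in the class, a burden of at least $1/40$.

## 6. Conclusion

We have bounded the cost of eradicating competing SIR viruses from small initial levels on an unknown reciprocal network. When $\mu v\le1/4$ and $m\ge\ln\frac1{\mu v}$, a local law that estimates neither the state nor the network is worst-case optimal up to a constant factor. What lowers the worst-case cost is finer diagnosis, which is worth a factor of order $m$ in the range of Corollary 1.

For $m<\ln\frac1{\mu v}$, our bounds differ by a factor of order $m^{-1}\ln\frac1{\mu v}$, and we have not closed this gap. The constants are not optimized, and the lower bound uses very large networks and very small seeds. Finite populations and limited vaccination rates remain to be studied.
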